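\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{A Characterization of the Minimum\\ Logarithmic Super Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence families for robust inference are usually obtained by generalizing a formula. We show that the logarithmic super divergence (LSD) is determined by the behavior of its estimators. We start from an arbitrary continuous criterion on finite sample spaces, with no assumed functional form, additivity or data processing inequality. Four conditions on the way it ranks models hold if and only if it gives the same estimators as a mixture of LSD measures, and the mixing distribution is unique. A fifth condition, on the pooling of cells, leaves exactly the two-parameter LSD family. Among the mixtures, the M-estimators are exactly the minimum logarithmic density power divergence estimators, and the fully efficient estimators are exactly those based on mixtures of logarithmic power divergences.
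\end{abstract}

\section{Introduction}

Minimum divergence estimation has developed along two lines. One runs through the Hellinger distance (Beran, 1977) and the power divergences (Cressie and Read, 1984), and gives fully efficient estimators. The other runs through the density power divergence (DPD) of Basu et al.~(1998), and gives M-estimators that need no density estimate. Each has a logarithmic version: the logarithmic power divergence (LPD; R\'enyi, 1961) and the logarithmic density power divergence (LDPD; Jones et al., 2001). Maji, Ghosh and Basu (2014a,b) joined these two in the logarithmic super divergence (LSD), whose formula also appears in Cichocki et al.~(2011). They observed that only one of its two tuning parameters enters the asymptotic distribution at the model. It is natural to ask whether this superfamily is one interpolation among many, or whether statistical requirements force it.

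Most characterizations in the robustness literature start from a function of two or three integrals and determine the unknown functions in it. This is the approach of Fujisawa and Eguchi (2008), Kanamori and Fujisawa (2014) and Ray et al.~(2021). It is also that of Roy et al.~(2025), who determine which functions may replace the logarithm in the LSD. The closest result that assumes no formula is due to Mu et al.~(2021): an additive divergence that obeys the data processing inequality, and is finite for bounded likelihood ratios, is a mixture of R\'enyi divergences. See Balsubramani (2026) for several distributions. Data processing, however, excludes the LSD measures outside the LPD subfamily. Axioms on the inference procedure itself go back to Shore and Johnson (1980) and Csisz\'ar (1991); see also Tr\'esor et al.~(2026). These lead to criteria that are sums over cells, which the LSD in general is not.

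Here we characterize the minimum LSD estimators among all minimum divergence estimators in finite discrete models. The main requirement is that the fit to one experiment should not be disturbed by a lack of fit in an independent experiment. In place of data processing we ask only that a model should not be penalized for ordering two cells as the data do. The plan of one part of the proof is taken from Mu et al.~(2021, 2024): add an auxiliary independent experiment, compare transforms, and apply the Riesz representation theorem. We carry it out for the bivariate concordance order of Tchen (1980), using a theorem of Handelman (1985). Unlike Mu et al.~(2021), we treat only finite sample spaces, and one of our assumptions removes the divergences of infinite order.

Section \ref{S:lsd} describes the LSD, its mixtures and their estimating equation. Section \ref{S:char} states the assumptions and proves the main results, Theorems \ref{T:mix} and \ref{T:lsd}. Section \ref{S:sub} characterizes the LDPD and LPD subfamilies and gives the asymptotic distributions. Section \ref{S:ex} contains examples and Section \ref{S:con} concludes. The longest proof is in the Appendix.

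\section{The Logarithmic Super Divergence and its Mixtures}\label{S:lsd}

Let $\mathcal S_k$ be the set of strictly positive probability vectors on $k$ cells. A positive vector that does not sum to one stands for its normalization. We write $g$ for the data density, $f$ for the model density and $\otimes$ for the product of densities. For real $a,b$, and with $s=a+b$ throughout, put
\begin{equation}\label{E:L}
L_{a,b}(g,f)=\frac1{as}\log\sum_i f_i^{s}-\frac1{ab}\log\sum_i g_i^af_i^b+\frac1{bs}\log\sum_i g_i^{s}.
\end{equation}
Then ${\rm LSD}_{\beta,\gamma}=(1+\beta)L_{A,B}$, where $A=1+\gamma(1-\beta)$ and $B=\beta-\gamma(1-\beta)$. The LPD family is the line $s=1$ and the LDPD family lies on the line $a=1$. By the LSD family we mean all $L_{a,b}$ with $s=1+\beta\ge1$. The $(\beta,\gamma)$ notation covers all of these except at $\beta=1$, where it gives only $a=b=1$.

Let $\pi_{a,b}$ be the probability vector proportional to $g^af^b$, and let $\lambda(t)=\log\sum_i g_i^tf_i^{s-t}$. Then $\lambda'(t)$ and $\lambda''(t)$ are the mean and variance of $\log(g/f)$ under $\pi_{t,s-t}$. Expression (\ref{E:L}) is the second divided difference of $\lambda$ at $0,a,s$, so
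\begin{equation}\label{E:HG}
L_{a,b}(g,f)=\iint_{t,t'\ge0,\ t+t'\le1}\lambda''(ta+t's)\,dt\,dt'.
\end{equation}
This defines $L_{a,b}$ for all $(a,b)\in\R^2$, smoothly in all its arguments. It is zero for $f=g$ and positive otherwise. It is also \emph{additive}:
\[
L_{a,b}(g\otimes g^*,f\otimes f^*)=L_{a,b}(g,f)+L_{a,b}(g^*,f^*).
\]

Let $\rho=\rho(g,f)=\max_i\log(g_i/f_i)-\min_i\log(g_i/f_i)$. Then $\lambda''\le\rho^2/4$, any two values of $\lambda'$ differ by at most $\rho$, and the extreme nodes among $0,a,s$ are at least $\max(|a|,|b|)$ apart. Hence
\begin{equation}\label{E:bound}
0\le L_{a,b}(g,f)\le\min\left\{\frac{\rho^2}8,\ \frac{\rho}{\max(|a|,|b|)}\right\}.
\end{equation}

We shall use the two-cell densities $q_t\propto(e^t,e^{-t})$. For $t>0$,
\[
\ell_t(a,b):=L_{a,b}(q_t,q_{-t})=\frac1{ab}\log\frac{\cosh (a+b)t}{\cosh (a-b)t}
=\frac tm\int_{-1}^1\tanh\{t(m+m'z)\}\,dz,
\]
where $m$ and $m'$ are the larger and smaller of $|a|,|b|$. Put $w(a,b)=\max(1,|a|,|b|)$. Since $m+m'z\ge m(1-|z|)$, we get
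\begin{equation}\label{E:ell}
\lim_{|a|+|b|\to\infty}w(a,b)\,\ell_t(a,b)=2t,\qquad\text{and also}\qquad \lim_{t\to0}t^{-2}\ell_t(a,b)=2.
\end{equation}

For a finite Borel measure $\mu$ on $\R^2$ define the mixture
\[
D_\mu(g,f)=\int L_{a,b}(g,f)\,d\mu(a,b).
\]
It is finite and continuous by (\ref{E:bound}).

\subsection{Estimating Equation}

The negative gradient of $D_\mu$ with respect to the vector $\log f$ is
\begin{equation}\label{E:Gamma}
\Gamma(g,f)=\int\frac{\pi_{a,b}-\pi_{0,s}}{a}\,d\mu(a,b).
\end{equation}
The integrand is the average of $\frac d{dt}\pi_{t,s-t}$ over $t$ between $0$ and $a$, and all such quotients are read as derivatives when $a=0$. Differentiation under the integral is justified by
\begin{equation}\label{E:dom}
\Big|\frac d{dt}\pi_{t,s-t}(i)\Big|\le\rho\,\pi_{t,s-t}(i).
\end{equation}
In a model $\{f_\theta\}$ with score $u_\theta$, the estimating equation is $\sum_i\Gamma_i(g,f_\theta)u_\theta(i)=0$. The coordinates of $\Gamma$ sum to zero, and for $\mu\ne0$ and $f\neq g$,
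\begin{equation}\label{E:ray}
\langle\Gamma(g,f),\log(g/f)\rangle=\int\frac{\lambda'(a)-\lambda'(0)}a\,d\mu>0.
\end{equation}
In particular, $D_\mu(g,ge^{th})$ is increasing in $t\ge0$ for every nonconstant vector $h$.

\section{Characterization of the Minimum LSD Estimators in Discrete Models}\label{S:char}

A \emph{criterion} is a real function $\Delta(g,f)$, defined on $\mathcal S_k\times\mathcal S_k$ for every $k$ and continuous in $f$. Write $f\preceq_g f'$ when $\Delta(g,f)\le\Delta(g,f')$. Two criteria are \emph{equivalent} if they induce the same relations $\preceq_g$. Since a model may consist of two points, this says exactly that they have the same minimizers in every model, for every $g$.

\subsection{Assumptions}

All the assumptions concern the rankings only.

\begin{enumerate}
\item \emph{Fisher consistency and symmetry.} The only minimizer of $\Delta(g,\cdot)$ is $g$. The relation $f\preceq_gf'$ is preserved when the same permutation of cells is applied to $g$, $f$ and $f'$.

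\item \emph{Independent experiments.} For every pair $g^*,f^*$ on a common set of cells,
\[
f\preceq_gf'\quad\Longleftrightarrow\quad f\otimes f^*\ \preceq_{g\otimes g^*}\ f'\otimes f^*.
\]

\item \emph{Order.} If $g_i<g_j$ and $f_i>f_j$, and $f'$ is $f$ with these two entries exchanged, then $f'\preceq_gf$.

\item \emph{Root-$n$ scale.} There is a pair $g^*,f^*$ such that, for every $n$, with $t=n^{-1/2}$ and $g=q_t^{\otimes n}\otimes g^*$,
\[
q_{-t}^{\otimes n}\otimes g^*\ \preceq_g\ q_t^{\otimes n}\otimes f^*.
\]

\item \emph{Pooling.} There is a constant $c\in(1,2]$ with the following property. For all numbers $g_1,g_2>0$ there is a number $g_0>0$ such that, for all positive vectors $g,f,f'$ of a common length,
\[
(1,1,f)\preceq_{(g_1,g_2,g)}(1,1,f')\quad\Longleftrightarrow\quad (c,f)\preceq_{(g_0,g)}(c,f').
\]
\end{enumerate}

Assumption 4 says that errors of order $n^{-1/2}$ in the biases of $n$ coins, which no test detects consistently, are no worse than some fixed error. Assumption 5 says that two cells which are equally likely under every competing model can be replaced by one cell. It does not say how, except that the new model weight exceeds that of one cell and is at most that of both. It plays the role of the mean value postulate of R\'enyi (1961).

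Assumption 3 holds for every criterion that obeys the data processing inequality. To see this, put $\tau=(g_j-g_i)/(f_ig_j-f_jg_i)$. Move the fraction $\tau f_j$ of cell $i$ to cell $j$ and the fraction $\tau f_i$ of cell $j$ to cell $i$. Both fractions lie in $(0,1)$. This Markov kernel fixes $f$ and exchanges $g_i$ and $g_j$, and relabelling the two cells gives the claim. We shall see in Section \ref{S:sub} that Assumption 3 also holds for every M-estimation criterion satisfying Assumption 1.

\subsection{Mixtures of LSD Measures}

We first pass from rankings to numbers. We use H\"older's theorem: an Archimedean totally ordered abelian group has an order-preserving embedding in $(\R,+)$, unique up to a positive factor (Krantz et al., 1971, Chapter 2).

\begin{lemma}\label{L:add}
Under Assumptions 1 and 2, $\Delta$ is equivalent to an additive, permutation invariant function $D\ge0$ with $D(g,g)=0$. This function is unique up to a positive factor.
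\end{lemma}

\begin{proof}
A permutation has finite order. So Assumption 1 implies that a permutation which fixes $g$ carries each $f$ to a density tied with $f$ under $\preceq_g$.

Consider triples $\sigma=(g;f,f')$, up to relabelling of cells. They form a commutative monoid under the componentwise product $\otimes$. Give $\sigma$ the sign of $\Delta(g,f)-\Delta(g,f')$, and put $\bar\sigma=(g;f',f)$. Changing one factor at a time and using Assumption 2 shows that a product of two nonnegative triples is nonnegative, and is positive if either factor is. The same holds with the signs reversed. In particular, a factor of sign zero does not change the sign.

By the first paragraph, applied to the exchange of the two factors, $\sigma\otimes\bar\sigma$ has sign zero. Identify $\sigma$ and $\tau$ when $\sigma\otimes\bar\tau$ has sign zero. The rules just proved show that this is a congruence, and that the classes $[\sigma]$ form a totally ordered abelian group with $[\bar\sigma]=-[\sigma]$. A cyclic shift of three factors shows in the same way that $(g^{\otimes3};f\otimes f'\otimes f'',f'\otimes f''\otimes f)$ has sign zero. Therefore
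\begin{equation}\label{E:cocycle}
[g;f,f']+[g;f',f'']=[g;f,f''].
\end{equation}

The group is Archimedean. Let $\tau=(g^*;h,h')$ be positive, take any triple $(g;f,f')$, and put $f_t=(1-t)f'+tf$. By Assumption 2,
$\Delta(g\otimes g^*,f_t\otimes h)>\Delta(g\otimes g^*,f_t\otimes h')$ for $0\le t\le1$. By uniform continuity there is an $n$ such that
\[
\Delta(g\otimes g^*,f_t\otimes h)>\Delta(g\otimes g^*,f_{t+1/n}\otimes h'),\qquad 0\le t\le1-1/n.
\]
This says that $[g;f_{t+1/n},f_t]<[\tau]$. Summing with (\ref{E:cocycle}) gives $[g;f,f']<n[\tau]$.

Embed the group in $\R$ and put $D(g,f)=[g;f,g]$. By (\ref{E:cocycle}), $D(g,f)-D(g,f')=[g;f,f']$, so $D$ has the required properties. Any other such $D'$ defines an embedding through $D'(g,f)-D'(g,f')$, and is therefore a positive multiple of $D$.
\end{proof}

Let $\mathcal P$ be the set of finitely supported distributions of a point $(X,Y)\in\R^2$ with rational probabilities. Write $P\in\mathcal P$ as the empirical distribution of points $(x_i,y_i)$, $i\le k$, and put $D(P)=D(e^x,e^y)$. This is well defined, because repeating each point equally often amounts to taking a product with a pair of uniform densities. Additivity becomes $D(P*Q)=D(P)+D(Q)$, where $*$ is convolution. Define $L_{a,b}(P)$ in the same way, and let $M_P(a,b)=E_Pe^{aX+bY}$. If $P$ and $Q$ have the same two marginals, then
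\begin{equation}\label{E:diff}
L_{a,b}(P)-L_{a,b}(Q)=\frac1{ab}\log\frac{M_Q(a,b)}{M_P(a,b)}.
\end{equation}

The next lemma is the central step. Its proof is in the Appendix.

\begin{lemma}\label{L:comp}
Let Assumptions 1--3 hold, and let $P,Q\in\mathcal P$ have the same marginals. If $L_{a,b}(Q)\le L_{a,b}(P)$ for all $(a,b)\in\R^2$, then $D(Q)\le D(P)$.
\end{lemma}

\begin{lemma}\label{L:riesz}
Under Assumptions 1--4 there is a finite measure $\mu$ on $\R^2$ such that $D(P)-D(Q)=D_\mu(P)-D_\mu(Q)$ whenever $P,Q\in\mathcal P$ have the same marginals.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of functions
\[
\varphi(a,b)=w(a,b)\{L_{a,b}(P)-L_{a,b}(Q)\}/n,
\]
where $n\ge1$ is an integer and $P,Q$ have the same marginals. By additivity, $\mathcal V$ is a vector space over the rationals. By (\ref{E:bound}), it is contained in the space $C_b(\R^2)$ of bounded continuous functions. Put $T\varphi=\{D(P)-D(Q)\}/n$. Lemma \ref{L:comp}, applied in both directions to the difference of two representations of $\varphi$, shows that $T$ is well defined. It is linear over the rationals, and positive by the same lemma.

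The pairs $(q_t,q_{-t})$ and $(q_t,q_t)$ have the same marginals, so $w\ell_t\in\mathcal V$ and $T(w\ell_t)=D(q_t,q_{-t})$. By (\ref{E:ell}), $w\ell_1$ is bounded away from zero. Hence $T$ is bounded for the supremum norm, and it extends to a positive real-linear functional on the closure of $\mathcal V$. Every bounded function is dominated by a multiple of $w\ell_1$, so the M.~Riesz extension theorem extends $T$ to a positive functional on $C_b(\R^2)$. Such a functional is integration against a finite measure $\tilde\mu$ on the Stone--\v Cech compactification $\Omega$ of $\R^2$.

By (\ref{E:ell}), the extension of $w\ell_t$ equals $2t$ on $\Omega\setminus\R^2$. Put $d\mu=w\,d\tilde\mu$ on $\R^2$. Then
\[
D(q_t,q_{-t})=2t\,\tilde\mu(\Omega\setminus\R^2)+\int\ell_t\,d\mu.
\]
Assumption 4 says that the left side is at most $t^2D(g^*,f^*)$ when $t=n^{-1/2}$. Hence $\tilde\mu(\Omega\setminus\R^2)=0$. Fatou's lemma and (\ref{E:ell}) then give $2\mu(\R^2)\le D(g^*,f^*)$.
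\end{proof}

\begin{theorem}\label{T:mix}
A criterion satisfies Assumptions 1--4 if and only if it is equivalent to $D_\mu$ for a probability measure $\mu$ on $\R^2$. This measure is unique.
\end{theorem}

\begin{proof}
\emph{The mixtures satisfy the assumptions.} Assumptions 1 and 2 follow from positivity, symmetry and additivity. The exchange in Assumption 3 increases $\sum g^af^b$ by $(g_j^a-g_i^a)(f_i^b-f_j^b)$, which has the sign of $ab$. So it does not increase $L_{a,b}$ when $abs\ne0$, nor, by continuity, at any $(a,b)$. By (\ref{E:bound}), $nD_\mu(q_t,q_{-t})\le2$ for $t=n^{-1/2}$. Assumption 4 therefore holds with $(g^*,f^*)$ a large power of any pair of distinct densities.

\emph{Existence.} Take $D$ and $\mu$ from Lemmas \ref{L:add} and \ref{L:riesz}, and put $R=D-D_\mu$. Then $R$ is additive. It vanishes when its two arguments are rearrangements of each other, by Lemma \ref{L:riesz}. Given $g$ and $f$, let $z_j\propto g^{1-j/n}f^{j/n}$ for $0\le j\le n$. In the product of the pairs $(z_0,z_n),(z_1,z_0),\dots,(z_n,z_{n-1})$, the two arguments are rearrangements of each other. Hence
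\begin{equation}\label{E:cycle}
R(g,f)=-\sum_{j=1}^nR(z_j,z_{j-1})\le\sum_{j=1}^nD_\mu(z_j,z_{j-1})\le\frac{\mu(\R^2)\rho(g,f)^2}{8n},
\end{equation}
where we used $D\ge0$ and (\ref{E:bound}). Letting $n\to\infty$ gives $R\le0$ everywhere. The equality in (\ref{E:cycle}) with $n=1$ reads $R(g,f)=-R(f,g)$, so $R=0$. Assumption 1 gives $\mu\ne0$, and we normalize it.

\emph{Uniqueness.} By Lemma \ref{L:add} it is enough to show that the function $D_\mu$ determines the finite measure $\mu$. Let $P_0$ be uniform on the four points $(\pm1,\pm1)$. For $|\xi|,|\eta|<1$ and rational $\varepsilon\in(0,1/2)$ put
\[
P_\varepsilon=(1-\varepsilon)P_0+\tfrac\varepsilon2(\delta_{(\xi,0)}+\delta_{(0,\eta)}),\qquad
Q_\varepsilon=(1-\varepsilon)P_0+\tfrac\varepsilon2(\delta_{(\xi,\eta)}+\delta_{(0,0)}).
\]
These have the same marginals, and both transforms are at least $\frac12\cosh a\cosh b$. By (\ref{E:diff}) and bounded convergence,
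\[
\lim_{\varepsilon\to0}\frac2\varepsilon\{D_\mu(P_\varepsilon)-D_\mu(Q_\varepsilon)\}
=\int\frac{(e^{a\xi}-1)(e^{b\eta}-1)}{ab\cosh a\cosh b}\,d\mu.
\]
The mixed derivative in $\xi$ and $\eta$ is the Laplace transform of $d\mu/(\cosh a\cosh b)$ near the origin, and this determines $\mu$.
\end{proof}

\subsection{The Two-Parameter Family}

Let $m_a(g_1,g_2)=\{(g_1^a+g_2^a)/2\}^{1/a}$ be the power mean of order $a$, with $m_0$ the geometric mean. It is strictly increasing in $a$ when $g_1\ne g_2$.

\begin{theorem}\label{T:lsd}
A criterion satisfies Assumptions 1--5 if and only if it is equivalent to a member $L_{A,B}$ of the LSD family. The member is unique. With $A+B=1+\beta$, the quantities in Assumption 5 are
\begin{equation}\label{E:pool}
c=2^{1/(1+\beta)},\qquad g_0=c\,m_A(g_1,g_2).
\end{equation}
\end{theorem}

\begin{proof}
Formula (\ref{E:L}) is unchanged when $g$ or $f$ is rescaled, so it applies to unnormalized vectors. Pooling by (\ref{E:pool}) preserves $\sum f^{A+B}$ and $\sum g^Af^B$. It therefore preserves the difference between the values of $L_{A,B}$ at two models when $AB\ne0$, and by continuity when $AB=0$. With Theorem \ref{T:mix}, this shows that $L_{A,B}$ satisfies Assumptions 1--5.

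Conversely, by Theorem \ref{T:mix} we may suppose that $\Delta=D_\mu$. Fix $g_1,g_2$ and the corresponding $g_0$, and put
\[
\epsilon_1(a,b)=g_1^a+g_2^a,\qquad\epsilon_0(a,b)=g_0^ac^b,\qquad\epsilon=\epsilon_1-\epsilon_0.
\]
We shall show that $\epsilon$ vanishes on the support of $\mu$.

Let $(x_i,y_i)$, $i\le4$, be the corners of an axis-parallel square containing the points $(\log g_1,0)$, $(\log g_2,0)$ and $(\log g_0,\log c)$. Put $M(a,b)=\sum_ie^{ax_i+by_i}$. By convexity, $\epsilon_1\le2M$ and $\epsilon_0\le M$ everywhere. In Assumption 5, let $g$ and $f$ consist of $N$ copies of $e^x$ and $e^y$. Let $F_1(y)$ and $F_0(y)$ be the values of $D_\mu$ before and after pooling, regarded as functions of $y\in\R^4$.

These two functions order $\R^4$ in the same way. Their gradients are therefore linearly dependent, since otherwise one would increase and the other decrease in some direction. In the directions $\mathbf 1=(1,1,1,1)$ and $h=y-x$ this gives
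\begin{equation}\label{E:par}
(N\partial_{\mathbf 1}F_1)\,\partial_hF_0=(N\partial_{\mathbf 1}F_0)\,\partial_hF_1.
\end{equation}
As $N\to\infty$, both $\partial_hF_0$ and $\partial_hF_1$ tend to $\langle\Gamma(e^x,e^y),x-y\rangle$, by (\ref{E:Gamma}), (\ref{E:dom}) and bounded convergence. This limit is positive by (\ref{E:ray}).

The coordinates of $\Gamma$ sum to zero, so $\partial_{\mathbf 1}F_j$ is the sum of $\Gamma_i$ over the two original cells ($j=1$) or the pooled cell ($j=0$). The $\pi_{a,b}$-probability of those cells, multiplied by $N$, is $\epsilon_j/(M+\epsilon_j/N)\le2$. So (\ref{E:dom}) again allows bounded convergence, and (\ref{E:par}) yields
\begin{equation}\label{E:eps}
\int\frac1a\left\{\frac{\epsilon(a,b)}{M(a,b)}-\frac{\epsilon(0,s)}{M(0,s)}\right\}d\mu=0.
\end{equation}
Choose the square so large that it still contains the three points after any shift by $(-\xi,-\eta)$ with $|\xi|,|\eta|\le1$. The shift multiplies $M$ by $e^{-a\xi-b\eta}$. Differentiating the shifted version of (\ref{E:eps}) in $\xi$ gives
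\[
\int e^{a\xi+b\eta}\,\frac{\epsilon(a,b)}{M(a,b)}\,d\mu=0,\qquad|\xi|,|\eta|<1.
\]
By uniqueness of Laplace transforms, $\epsilon=0$ on the support of $\mu$.

Take first $g_1=g_2=1$. For data $(1,1,1)$, the best model of the form $(1,1,z)$ has $z=1$. For data $(g_0,1)$, the best model of the form $(c,z)$ has $z=c/g_0$. Thus $g_0=c$ and $\epsilon(a,b)=2-c^{a+b}$. So $\mu$ is supported on the line $a+b=s$ with $c^s=2$, and $s\ge1$.

Now take $g_1\ne g_2$. On this line $\epsilon=g_1^a+g_2^a-2(g_0/c)^a$. Hence $g_0/c=m_a(g_1,g_2)$ at every support point with $a\ne0$, and there is at most one such point. If $(0,s)$ is in the support, it is therefore an atom. Since $\epsilon(0,s)=0$, equation (\ref{E:eps}) then says that $\frac d{da}\epsilon(a,s-a)=0$ at $a=0$, that is, $g_0/c=m_0(g_1,g_2)$. Thus $g_0/c=m_a(g_1,g_2)$ at every support point, and $\mu$ is a point mass.
\end{proof}

Formula (\ref{E:pool}) gives each tuning parameter a direct meaning. The parameter $\beta$ fixes the model weight of a pooled cell, and $A=1+\gamma(1-\beta)$ fixes how the observed frequencies in it are averaged.

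\section{The LDPD and LPD Families}\label{S:sub}

\subsection{M-Estimation}

Call a criterion \emph{decomposable} if it is equivalent to $\sum_ig_iS(i,f)$ for some real function $S$. Its minimizers are then M-estimators. The loss $S(i,f)$ may depend on the whole vector $f$ in any way.

\begin{theorem}\label{T:ldpd}
A criterion is decomposable and satisfies Assumptions 1, 2 and 4 if and only if it is equivalent to $L_{1,\beta}$ for some $\beta\in\R$, that is, to an LDPD measure with a real tuning parameter.
\end{theorem}

\begin{proof}
The criterion $L_{1,\beta}$ is decomposable with $S(i,f)=-\beta^{-1}(f_i/\bar f)^\beta$, where $\bar f$ is the power mean of order $1+\beta$ of the entries of $f$. For $\beta=0$ take $S(i,f)=-\log f_i$. The assumptions hold by Theorem \ref{T:mix}.

For the converse we first verify Assumption 3. Let $f_i>f_j$, and let $f'$ be $f$ with these entries exchanged. The linear function $g\mapsto\sum_lg_l\{S(l,f')-S(l,f)\}$ vanishes when $g_i=g_j$, by symmetry. It is positive at $g=f$. So it is a positive multiple of $g_i-g_j$, which gives Assumption 3. We may now take $\Delta=D_\mu$.

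Let $g\neq f$ and $g^{(t)}=(1-t)f+tg$, $0<t\le1$. Suppose that $\langle\Gamma(g,f),h\rangle<0$. Then for small $\varepsilon>0$ both $g$ and $f$, as data, prefer $f$ to $fe^{\varepsilon h}$. By linearity so does $g^{(t)}$, and hence $\langle\Gamma(g^{(t)},f),h\rangle\le0$. Both gradients are nonzero by (\ref{E:ray}), so
\begin{equation}\label{E:dir}
\Gamma(g^{(t)},f)\ \text{is a positive multiple of}\ \Gamma(g,f).
\end{equation}

Take $f$ uniform on four cells and $g_1<\dots<g_4$. By (\ref{E:Gamma}) and (\ref{E:dom}), $\Gamma(g^{(t)},f)/t\to g-f$ as $t\to0$. So (\ref{E:dir}) gives $\Gamma(g,f)=\kappa(g-f)$ for some $\kappa$. On the other hand,
\[
\Gamma_{i+1}(g,f)-\Gamma_i(g,f)=\int_{g_i}^{g_{i+1}}\Phi(z)\,dz,\qquad\Phi(z)=\int\frac{z^{a-1}}{\sum_lg_l^a}\,d\mu.
\]
Thus $\Phi$ takes the value $\kappa$ at three distinct points. It is strictly convex in $\log z$ unless $a=1$ almost surely. Hence $\mu$ is supported on the line $a=1$.

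Finally take three cells with $f_1>f_2>f_3$, and data proportional to $((1+t)f_1,f_2,f_3)$, $t>0$. These data lie on one segment starting at $f$, so by (\ref{E:dir}) the ratio $\Gamma_2/\Gamma_3$ does not depend on $t$. With $p_b\propto f^{1+b}$,
\[
\Gamma_i=-t\int\frac{p_b(i)\,p_b(1)}{1+tp_b(1)}\,d\mu,\qquad i=2,3.
\]
The ratio is thus a weighted mean of $(f_2/f_3)^{1+b}$, which is strictly increasing in $b$. Passing from $t=1$ to $t=2$ multiplies the weights by $\{1+p_b(1)\}/\{1+2p_b(1)\}$, which is strictly decreasing in $b$. This strictly lowers the mean unless $\mu$ is a point mass.
\end{proof}

\subsection{Asymptotic Properties}

Let $\{f_\theta:\theta\in\Theta\subseteq\R^p\}\subseteq\mathcal S_k$, and let $\theta_0$ be an interior point of $\Theta$. Following Birch (1964), call the model \emph{regular} if $\theta\mapsto f_\theta$ has a derivative of rank $p$ at $\theta_0$, and $f_\theta\to f_{\theta_0}$ implies $\theta\to\theta_0$. Let $r_n$ be the vector of relative frequencies in a random sample of size $n$ from $f=f_{\theta_0}$. It lies in $\mathcal S_k$ with probability tending to one. Let $\hat\theta_n$ minimize $\Delta(r_n,f_\theta)$ with probability tending to one.

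Under Assumptions 1--4, let $\nu$ be the distribution of $s=1+\beta$ under the measure $\mu$ of Theorem \ref{T:mix}. With $\pi_s\propto f^s$ and $u$ the score at $\theta_0$, define
\[
\psi(i)=\int\frac{\pi_s(i)}{f_i}\{u(i)-E_{\pi_s}u\}\,d\nu(s),\qquad J=E_f[\psi u^T],\qquad V=E_f[\psi\psi^T].
\]

\begin{theorem}\label{T:asy}
Let Assumptions 1--4 hold.
\begin{enumerate}
\item[(a)] In a regular model, $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $N_p(0,J^{-1}VJ^{-1})$. The statistic $2nD_\mu(f_{\hat\theta_n},f_{\theta_0})$ converges in distribution to $\sum_i\zeta_iZ_i^2$, where the $\zeta_i$ are the eigenvalues of $J^{-1}V$ and the $Z_i$ are independent standard normal variables.
\item[(b)] The estimator is asymptotically efficient in every regular model if and only if $\mu$ is supported on $a+b=1$, that is, if and only if $\Delta$ is equivalent to a mixture of LPD measures.
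\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\mathcal Q(h,h')=\int{\rm Cov}_{\pi_s}(h,h')\,d\nu$ and $\mathcal Q(h)=\mathcal Q(h,h)$. This form is positive definite modulo constant vectors, so $J=\mathcal Q(u,u^T)$ is positive definite. Dividing (\ref{E:HG}) by $\rho^2$ and using bounded convergence gives
\begin{equation}\label{E:quad}
D_\mu(g,f')=\{\tfrac12+o(1)\}\,\mathcal Q(\log g-\log f')\qquad\text{as }g,f'\to f.
\end{equation}
Together with the monotonicity noted after (\ref{E:ray}), this gives constants $c_1,c_2>0$ such that $D_\mu(g,f')\ge c_1\min\{\rho(g,f'),c_2\}^2$ for all $g$ near $f$ and all $f'$. Since $D_\mu(r_n,f_{\hat\theta_n})\le D_\mu(r_n,f)=O_p(1/n)$, regularity implies that $\hat\tau=\sqrt n(\hat\theta_n-\theta_0)$ is $O_p(1)$.

Put $W_n=\sqrt n(r_n-f)/f$. For any $\tau=O_p(1)$, equation (\ref{E:quad}) gives
\[
2nD_\mu(r_n,f_{\theta_0+\tau/\sqrt n})=\mathcal Q(W_n-\tau^Tu)+o_p(1).
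\]
The quadratic is minimized at $\tau^*=J^{-1}\mathcal Q(u,W_n)=J^{-1}\sqrt n\sum_i\{r_n(i)-f_i\}\psi(i)$. Comparing the values at $\hat\tau$ and $\tau^*$ gives $(\hat\tau-\tau^*)^TJ(\hat\tau-\tau^*)=o_p(1)$. The first claim follows from the central limit theorem. The second follows because the statistic equals $\hat\tau^TJ\hat\tau+o_p(1)$, by (\ref{E:quad}).

(b) If $\nu=\delta_1$, then $\psi=u$ and the estimator is efficient. Conversely, fix $f\in\mathcal S_3$ with distinct entries. Every nonzero $u$ with $E_fu=0$ is the score at $\theta_0=0$ of the regular model $f_\theta\propto fe^{\theta u}$, $|\theta|\le1$. By the Cauchy--Schwarz inequality, efficiency forces $\psi$ to be proportional to $u$. Every such $u$ is thus an eigenvector of the linear map $u\mapsto\psi$, so $\mathcal Q=\kappa\,{\rm Cov}_f$ for a constant $\kappa$. Evaluating this at the indicators of two different cells gives
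\[
\int(f_if_j)^{s-1}\Big(\sum_lf_l^s\Big)^{-2}d\nu(s)=\kappa,\qquad i\ne j.
\]
The three products $f_if_j$ are distinct, and the left side is strictly convex in $\log(f_if_j)$ unless $\nu=\delta_1$.
\end{proof}

Maji, Ghosh and Basu (2014a) noticed that $\gamma$ is absent from the limiting distributions at the model. Part (a) shows that the same happens for every method satisfying Assumptions 1--4: the method determines all of $\mu$, while these limits depend only on the distribution of $\beta$. Theorem \ref{T:ldpd} and part (b) also show that maximum likelihood is the only such method that is both decomposable and efficient.

\section{Examples}\label{S:ex}

The first three examples show that none of Assumptions 2--4 can be dropped from Theorem \ref{T:mix}. The last shows that Assumption 5 is needed in Theorem \ref{T:lsd}.

\paragraph{The density power divergence.}
For $\alpha>0$, the gradient of $f\mapsto{\rm DPD}_\alpha(g\otimes g^*,f\otimes f^*)$ at $f=g$ is
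\[
(1+\alpha)\Big\{\sum (f^*)^{1+\alpha}-\sum g^*(f^*)^\alpha\Big\}\,g^\alpha.
\]
This is not a constant vector when $g$ is not uniform and the two sums differ, and then $g$ is not the minimizer. Misfit in the second experiment biases the fit to the first, so Assumption 2 fails. The logarithm in the LDPD removes this effect. For $\alpha=1$, Assumptions 1 and 3 hold. So does Assumption 4 with $(g^*,f^*)=(q_2,q_{-2})$, where it reduces to $\cosh^n(2/\sqrt n)\le\cosh4$.

\paragraph{The variance of the log likelihood ratio.}
The criterion ${\rm Var}_f\{\log(g/f)\}$ is smooth and additive, and satisfies Assumptions 1, 2 and 4. On two cells it tends to zero as $f$ approaches a vertex, so by (\ref{E:ray}) it is not equivalent to any $D_\mu$. It must therefore fail Assumption 3.

\paragraph{The range of the log likelihood ratio.}
The criterion $\rho$ is additive and satisfies Assumptions 1 and 2. It satisfies Assumption 3, because after the exchange both likelihood ratios lie between the original two. It fails Assumption 4, because $\rho(q_t,q_{-t})=4t$.

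\paragraph{The symmetrized Kullback--Leibler divergence.}
The criterion $(L_{1,0}+L_{0,1})/2$ satisfies Assumptions 1--4. Its mixing measure has two atoms, so it fails Assumption 5.

\section{Conclusion}\label{S:con}

Five conditions on the ranking of models determine the minimum LSD estimators, and the first four determine their mixtures. The two families that the LSD was built to connect correspond to M-estimation and to full efficiency. These results concern positive densities on finite sample spaces. They apply to the restriction of any more general method to such spaces, but we have not studied the conditions under which that restriction determines the method for countable or continuous models.

\section*{Appendix}

We prove Lemma \ref{L:comp}. The first step is an integer version of a result of Tchen (1980).

\begin{lemma}\label{L:swap}
Let Assumptions 1--3 hold. If $P,Q\in\mathcal P$ have the same marginals and $Q(X>x,Y>y)\ge P(X>x,Y>y)$ for all $x,y$, then $D(Q)\le D(P)$.
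\end{lemma}

\begin{proof}
Using a common denominator, write $P$ and $Q$ as integer tables $n_P,n_Q$. Rows and columns are indexed by the values of $X$ and $Y$ in increasing order. Put $d=n_Q-n_P$ and $N(i,j)=\sum_{i'\ge i,\,j'\ge j}d(i',j')\ge0$. This vanishes on the first row and the first column. We use induction on $\sum N$. If $N\equiv0$, then $P=Q$.

Otherwise let $i_1$ be the last row on which $N$ is not identically zero, so that $d$ vanishes on all later rows. Let $(j_0,j_2]$ be a maximal run of columns on which $N(i_1,\cdot)>0$. Then $d(i_1,j_0)<0$, so $n_P(i_1,j_0)\ge1$. Also $\sum_{j_0<j\le j_2}d(i_1,j)>0$, while the column sums of $d$ vanish. Hence $n_P(i_0,j_1)\ge1$ for some $i_0<i_1$ and $j_1\in(j_0,j_2]$. Choose $i_0$ as large as possible. Then $d\ge0$ on $(i_0,i_1)\times(j_0,j_2]$, so
\[
N(i,j)\ge N(i,j_2+1)+N(i_1,j)\ge1\qquad\text{on }(i_0,i_1]\times(j_0,j_2].
\]
In $n_P$, move one unit from each of $(i_0,j_1)$ and $(i_1,j_0)$ to $(i_0,j_0)$ and $(i_1,j_1)$. By Assumption 3 this does not increase $D$. It lowers $N$ by one on $(i_0,i_1]\times(j_0,j_1]$ and leaves it unchanged elsewhere, so the induction applies.
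\end{proof}

We use the following theorem of Handelman (1985). In this form it is Proposition 2.7 together with Theorem 3.6 of Baldi et al.~(2025). Let $p(z)=\sum_{m\in I}c_mz^m$ be a real polynomial in several variables, with $I$ nonempty and all $c_m\ne0$. For a nonempty face $F$ of the convex hull of $I$, including the hull itself, put $p_F(z)=\sum_{m\in I\cap F}c_mz^m$. \emph{If every $p_F$ is positive on the open positive orthant, then $(\sum_{m\in I}z^m)^Np(z)$ has nonnegative coefficients for some $N$.}

A \emph{step function} is a finite rational combination of indicators of bounded rectangles $[x,x')\times[y,y')$, whose corners may be arbitrary real points. We write $\widehat G(a,b)=\iint e^{ax+by}G(x,y)\,dx\,dy$, and similarly in one variable. Suppose that $G$ vanishes outside an axis-parallel rectangle $K$. In a thin strip inside $K$ along any side, $G$ depends only on the coordinate along that side. We call this function of one variable the \emph{trace} of $G$ on the side.

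\begin{lemma}\label{L:step}
Let the step function $G$ vanish outside $K$, and suppose that
\begin{enumerate}
\item[(i)] $\widehat G>0$ on $\R^2$;
\item[(ii)] each of the four traces has a positive transform on $\R$;
\item[(iii)] whenever $ab\ne0$, the supremum of $ax+by$ over $\{G<0\}$ is smaller than its supremum over $\{G>0\}$.
\end{enumerate}
Then $U*G\ge0$ for some $U\in\mathcal P$.
\end{lemma}

\begin{proof}
Divide $K$ into $n\times n$ congruent cells, and let $G_n$ equal the essential infimum of $G$ on each cell. The $G_n$ are uniformly bounded, and $G_n\le G$ and $G_n\to G$ almost everywhere. The set $\{G_n<0\}$ lies within $O(1/n)$ of $\{G<0\}$. Let $R_n=\widehat{G_n^-}/\widehat{G_n^+}$ be the ratio of the transforms of the negative and positive parts, which is defined for large $n$.

We claim that $\sup_{\R^2}R_n<1$ for some $n$. If not, there are points $(a_n,b_n)$ with $\liminf R_n(a_n,b_n)\ge1$. Up to null sets, the hypotheses are invariant under reflecting and exchanging the axes. So we may pass to a subsequence with $a_n\ge b_n\ge0$ that falls under one of three cases.

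\emph{Case 1: $(a_n,b_n)\to(a,b)\in\R^2$.} Then $R_n(a_n,b_n)\to\widehat{G^-}(a,b)/\widehat{G^+}(a,b)$, which is less than one by (i).

\emph{Case 2: $a_n\to\infty$ and $b_n/a_n\to r>0$.} By (iii) there is a small closed square in the interior of a rectangle on which $G$ is a positive constant, and on this square $x+ry$ exceeds its supremum over $\{G<0\}$ by a fixed amount. For large $n$, $G_n=G$ on the square. Hence $R_n(a_n,b_n)\to0$.

\emph{Case 3: $a_n\to\infty$ and $b_n/a_n\to0$.} Let $h(y)$ be the trace on the right side of $K$, and let $h_n$ be its cellwise essential infimum. There is a strip of fixed width $\eta>0$ along that side on which $G_n(x,y)=h_n(y)$ for large $n$. The rest of $K$ contributes $O(a_ne^{-\eta a_n+Cb_n})=o(1)$ times $\widehat{G_n^+}(a_n,b_n)$ to the numerator, for a constant $C$. So
\[
R_n(a_n,b_n)\le\widehat{h_n^-}(b_n)/\widehat{h_n^+}(b_n)+o(1).
\]
If $b_n$ has a finite limit point, the right side has a limit point below one, by (ii). If $b_n\to\infty$, the right side tends to zero, because (ii) forces $h$ to be positive on the last interval where it is nonzero.

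Each case is a contradiction, and the claim follows. Fix $n$ with $\vartheta=\sup R_n<1$. Let the cells have sides $\delta_1,\delta_2$, let $c_{ij}$ be the value of $G_n$ on cell $(i,j)$, and put $p(z)=\sum c_{ij}z_1^iz_2^j$. Write $p=p^+-p^-$ according to the signs of the coefficients. At $z=(e^{a\delta_1},e^{b\delta_2})$ we have $p^-/p^+=R_n(a,b)$, so $p^-\le\vartheta p^+$ on the positive orthant.

Let $F$ be the face on which a linear form $\langle\omega,\cdot\rangle$ attains its maximum $m$. Substitute $(t^{\omega_1}z_1,t^{\omega_2}z_2)$ for $z$, divide by $t^m$ and let $t\to\infty$. This gives $p_F^-\le\vartheta p_F^+$. These two polynomials are not both zero, so $p_F>0$ on the positive orthant.

Now apply Handelman's theorem. Place the normalized coefficients of the multiplier at the points $(i\delta_1,j\delta_2)$ to obtain $U\in\mathcal P$. Then $U*G\ge U*G_n\ge0$ almost everywhere. Since $U*G$ is a step function, it is nonnegative everywhere.
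\end{proof}

\begin{proof}[Proof of Lemma \ref{L:comp}]
Let $E^+$ be uniform on $\pm(1,1)$, and let $E^-$ be uniform on $\pm(1,-1)$. The distributions $Q'=Q*E^+$ and $P'=P*E^-$ have the same marginals. Hence
\[
G(x,y)=Q'(X>x,Y>y)-P'(X>x,Y>y)
\]
is a step function that vanishes outside the smallest axis-parallel rectangle $K$ containing their supports. We have $ab\,\widehat G=M_{Q'}-M_{P'}$, by Fubini's theorem for $a,b>0$ and by analyticity everywhere. By (\ref{E:diff}), the hypothesis says that $(M_Q-M_P)/(ab)\ge0$. Therefore
\begin{equation}\label{E:Ghat}
\widehat G(a,b)=\frac{M_Q\cosh(a+b)-M_P\cosh(a-b)}{ab}\ \ge\ 2M_Q(a,b)\,\frac{\sinh a}a\,\frac{\sinh b}b.
\end{equation}
The inequality extends to the axes by continuity, and gives condition (i) of Lemma \ref{L:step}.

Let $x^*$ be the largest value of $X$ under $Q$. Multiply (\ref{E:Ghat}) by $ae^{-a(x^*+1)}$ and let $a\to\infty$. For the trace $h$ on the right side of $K$ we obtain
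\[
\widehat h(b)\ge E_Q[e^{bY};X=x^*]\,\frac{\sinh b}{b}>0.
\]
The other three sides are treated in the same way, so (ii) holds.

For (iii), let $\sigma_P(a,b)$ be the maximum of $ax+by$ over the support of $P$. Suppose that $a,b>0$. Since $M_Q\ge M_P$ along the ray through $(a,b)$, we have $\sigma_Q\ge\sigma_P$, and so
\[
\sigma_{Q'}=\sigma_Q+|a+b|>\sigma_P+|a-b|=\sigma_{P'}.
\]
If $G(x,y)<0$, then $P'(X>x,Y>y)>0$, so $ax+by\le\sigma_{P'}$. On the other hand, $G>0$ just below and to the left of an atom of $Q'$ that attains $\sigma_{Q'}$. This proves (iii) for $a,b>0$.

For $a,b<0$ the same argument applies, because equality of the marginals gives $G=Q'(X\le x,Y\le y)-P'(X\le x,Y\le y)$. For $ab<0$ we have $M_P\ge M_Q$ and $|a-b|>|a+b|$, so $\sigma_{P'}>\sigma_{Q'}$. The argument then applies with $P'$ and $Q'$ exchanged, using
\[
G=P'(X>x,Y\le y)-Q'(X>x,Y\le y)=P'(X\le x,Y>y)-Q'(X\le x,Y>y).
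\]

Lemma \ref{L:step} now gives $U\in\mathcal P$ with $U*G\ge0$. By Lemma \ref{L:swap}, $D(Q'*U)\le D(P'*U)$. Additivity and $D(E^+)=0$ give
\[
D(Q)\le D(P)+D(E^-).
\]
The hypothesis of Lemma \ref{L:comp} also holds for the $n$-fold convolution powers of $P$ and $Q$. Hence $nD(Q)\le nD(P)+D(E^-)$ for every $n$, and $D(Q)\le D(P)$.
\end{proof}

\end{document}
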